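\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\cL{{\mathcal L}}
\def\cR{{\mathcal R}}
\def\tr{{\rm tr}\,}
\newcommand{\step}[2]{\vspace{.1in}\noindent\underline{#1) \textbf{\emph{#2:}}}}
\newcommand{\topic}[1]{\vspace{.04in}\noindent$\star$ \underline{\emph{#1}:}}

\begin{document}

\title{Phase retrieval with rank $d$ measurements -- a lower bound on the
\emph{descending} algorithms phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

Stojnic \cite{Sd} used Random duality theory (RDT) to predict the sample complexity ratio $\alpha$ above which all \emph{descending} algorithms solve Gaussian phase retrieval with rank $d$ measurements. For $d=2$ the prediction is $2.79$, and at most $2.5$ after lifting. We prove that such a guarantee, if it is to tolerate arbitrarily small adversarial noise or to hold with exponentially small failure probability, needs
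\[
\alpha\ \geq\ \alpha_*(d)=\frac{d^4\,\Gamma(d/2)^2}{2(d-1)\,\Gamma((d+1)/2)^2}-d^2 .
\]
This is $32/\pi-4\approx 6.19$ for $d=2$, and it exceeds the RDT prediction for every $d\geq2$. For $d<\alpha<\alpha_*(d)$, a typical noiseless instance has a point orthogonal to the signal with asymptotically no first or second order descent. An arbitrarily small perturbation of the data turns this point into a well whose depth is proportional to the dimension. In the unperturbed model, spurious local minima occur with probability at least $e^{-o(n)}$. The proof uses a monotonicity property of the best zero overlap fit and does not require computing that fit.

\vspace*{0.15in}\noindent{\bf Index Terms: Phase retrieval; Rank $d$ measurements; Descending algorithms; Spurious local minima}.

\section{Introduction}

Fix an integer $d\geq2$, set $N=dn$, and let $\bar x\in\mR^N$ be a unit vector. Let $A\in\mR^{dm\times N}$ have iid standard normal entries, and split it into blocks $A_1,\dots,A_m\in\mR^{d\times N}$. Rank $d$ phase retrieval asks for $\pm\bar x$ given the numbers $\bar x^TA_i^TA_i\bar x$. For $z\in\mR^{dm}$ with blocks $z_i\in\mR^d$, write $|z|=(\|z_1\|,\dots,\|z_m\|)$. The data and the asymptotic regime are
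\[
y=|A\bar x|,\qquad \alpha\triangleq\lim_{n\to\infty}\frac mn,\qquad
\delta\triangleq\frac\alpha d=\lim_{n\to\infty}\frac mN .
\]
We study the objective of \cite{Sd}, scaled by $1/(2N)$:
\begin{equation}\label{eq:L}
L_{A,y}(x)\triangleq\frac1{2N}\big\||Ax|-y\big\|^2,\qquad x\in\Omega .
\end{equation}
The domain $\Omega$ is a sphere or a closed ball of fixed radius $r_\Omega$ centered at the origin. The unit sphere and the unit ball are the main cases in \cite{Sd}.

\subsection{A first look at the descending transition}
\label{sec:first}

The analysis in \cite{Sd} rests on the overlap profile
\[
\xi_{A,y}(t)\triangleq\min\{L_{A,y}(x):\ x\in\Omega,\ x^T\bar x=t\}.
\]
On the unit sphere, plain RDT bounds $2\xi_{A,y}(t)$ from below, asymptotically, by
\begin{equation}\label{eq:rdt}
\phi_0(t)=\Big(\sqrt{\delta f_q(t)}-\sqrt{1-t^2}\Big)_+^2,\qquad
f_q(t)=\mE\Big(\|g\|-\big\|tg+\sqrt{1-t^2}\,g'\big\|\Big)^2,
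\end{equation}
where $g,g'$ are independent standard normal vectors in $\mR^d$. The phase transition of descending phase retrieval algorithms (dPR) is placed where this curve, or its lifted version, becomes decreasing on $[0,1]$. Beyond that point, descent is predicted to succeed from any initializer with nonzero overlap. Small traps, called ``local jitteriness'' in \cite{Sd}, are treated there as a finite size effect, to be absorbed by a $10$--$20\%$ margin in $\alpha$. Further lifting is proposed as the next step.

We ask how low such a transition can be. Say that $(A,y)$ has a \emph{well} of width $t_0\in(0,1)$ and depth $\beta>0$ if
\[
\xi_{A,y}(t_0)\geq\xi_{A,y}(0)+\beta .
\]
Since $\xi_{A,y}$ is even, the objective then has a local minimum with overlap in $(-t_0,t_0)$. A continuous descent started below the level $\xi_{A,y}(0)+\beta$, at overlap in $(-t_0,t_0)$, never leaves that overlap range. The objective is Lipschitz, so the same holds for discrete descent with steps shorter than a constant. The trapped starting points include some with overlap bounded away from zero.

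\subsection{Relevant prior work}

\topic{Landscapes without traps} Sun, Qu, and Wright \cite{SQW} showed that the complex intensity objective has no spurious local minima once $m\geq Cn\log^3n$. Modified objectives achieve this with $m\geq Cn$ \cite{CHLW}. The explicit predictions discussed here come from \cite{S1} for $d=1$ and from \cite{Sd} for higher rank.

\topic{Evidence for traps} Waldspurger \cite{W} observed stagnation points of alternating projections numerically and conjectured that they exist in the linear regime. Liu, Wang, and Wu \cite{LWW} proved that local convexity near the signal fails with few samples. Wang, D\'iaz, and Jiang \cite{WDJ} recently proved that the rank one $\ell_1$ objective has spurious local minima with positive probability, for fixed dimension and $m\to\infty$. Their minima are created by convex kinks, which (\ref{eq:L}) does not have.

\topic{Instability toward the signal} The closest line of work studies when the Hessian at an uninformative minimum develops a negative eigenvalue aligned with the signal. For rank one phase retrieval this picture is due to \cite{SM,BBC}, and our formula (\ref{eq:S}) is a rank $d$ form of their criterion. To apply it one needs the joint law of the true and fitted measurements at the minimum. That law has been approximated by statistical physics methods \cite{SM,BBC} and by annealed Kac--Rice calculations \cite{MBB}, which build on \cite{MBAB,AMS}. First moment calculations can exclude minima but do not show that they exist. Montanari and Wang \cite{MW} analyze the Hessian along gradient descent iterates. We know of no earlier proof that the criterion falls on the stable side at a zero overlap minimizer of (\ref{eq:L}) for any $\alpha>d$.

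\subsection{Our contributions}

Put $k=d-1$ and $\mu=\mu_d=\mE\|g\|=\sqrt2\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$, and define
\begin{equation}\label{eq:astar}
\delta_*\triangleq\frac{d^3}{k\mu^2}-d,\qquad \alpha_*\triangleq d\delta_*,\qquad
\sigma\triangleq\frac12\big(\sqrt\delta-1\big)\Big(1-\sqrt{\delta/\delta_*}\Big).
\end{equation}
Then $\sigma>0$ for $d<\alpha<\alpha_*$. In this range we obtain the following.

\begin{itemize}
\item In a typical noiseless instance, a best zero overlap fit is a local minimum up to arbitrarily small curvature (Theorem \ref{thm:1}). The main new ingredient is Lemma \ref{lem:mono}. It gives a one-sided constraint on the unknown joint law, and this suffices to decide stability.
\item Noise of arbitrarily small relative size creates a well of constant width and depth (Theorem \ref{thm:2}).
\item Without any noise, spurious local minima occur with probability at least $e^{-o(n)}$ (Theorem \ref{thm:3}).
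\item We have $\alpha_*\geq 3d^2/(2d-2)$, whereas (\ref{eq:rdt}) is decreasing for all $\alpha>d+2$ (Lemma \ref{lem:compare}). For $d=2$, $\alpha_*$ is more than twice the predicted transition.
\end{itemize}

We do not prove that a typical \emph{unperturbed} instance has an exact spurious local minimum, or that $\alpha_*$ is sharp. The results concern guarantees over all initializers. They do not conflict with the lower bounds on $\xi$ in \cite{Sd}, or with the spectrally initialized simulations there.

\section{Analysis of the best zero overlap fit}
\label{sec:main}

We abbreviate $L=L_{A,y}$. Positive constants $c,C$ depend only on $d,\alpha,\Omega$, and a subscript marks any further dependence. ``Whp'' means with probability tending to one. The symbol $o(1)$ denotes a quantity tending to zero in probability, uniformly over the points under discussion. We often use the standard facts that, whp,
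\begin{equation}\label{eq:good}
\|A\|\leq C\sqrt N,\qquad c\sqrt N\leq\|y\|\leq C\sqrt N,\qquad
\sum_iy_i^4\leq CN,\qquad \max_iy_i^2\leq C\log N .
\end{equation}
On this event $L$ is $C$-Lipschitz on $\Omega$. For $z\in\mR^d$ let $\hat z=z/\|z\|$, with $\hat0=0$.

\begin{theorem}\label{thm:1}
Let $d\geq2$ and $d<\alpha<\alpha_*$. There is a random $x^*\in\Omega$, orthogonal to $\bar x$, with the following property. For every $\eta>0$ there is $t_0>0$ such that, whp,
\begin{equation}\label{eq:thm1}
L(x)\geq L(x^*)+\sigma(x^T\bar x)^2-\eta\|x-x^*\|^2-o(1)
\qquad\text{for all }x\in\Omega\text{ with }|x^T\bar x|\leq t_0 .
\end{equation}
\end{theorem}

The rest of this section proves the theorem.

\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{Outline of the proof}}\\
1) \emph{Selecting the point} & 2) \emph{Using the second order condition}\\
3) \emph{Using global minimality} & 4) \emph{Bounding the curvature toward the signal}\\
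5) \emph{Returning to the objective} &
\end{tabular}}
\end{center}

\step{1}{Selecting the point} By rotational invariance take $\bar x=e_1$. Write $x=(t,w)$ and $A=[a,G]$, where the first column has blocks $a_i=y_i\theta_i$. The $\theta_i$ are uniform on the unit sphere of $\mR^d$, and $y,\theta,G$ are independent. The function $L(0,w)$ does not involve $\theta$.

To make the statistics of its minimizer concentrate we add a vanishing perturbation, a standard device in spin glass theory (see \cite{Pan}). Take functions $\Phi_j(y,r)\in C_c^\infty((0,\infty)^2)$, $j\geq1$, whose span is dense in $C_0((0,\infty)^2)$. Scale them so that they and their partial derivatives of order at most two are bounded by $1$. With $\kappa=N^{-1/8}$ and $s_j\in[0,\kappa]$, set
\[
\ell(y,r)=\frac12(r-y)^2+\sum_{j\geq1}2^{-j}s_j\Phi_j(y,r),\qquad
\tilde L(w)=\frac1N\sum_{i=1}^m\ell(y_i,\|G_iw\|).
\]
Let $w^*=w^*(G,y)$ be a measurably chosen minimizer of $\tilde L$ over $\{w:(0,w)\in\Omega\}$. Put
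\[
x^*=(0,w^*),\qquad z=Gw^*,\qquad r=|z|,\qquad v_i=z_i-y_i\hat z_i .
\]
Note that $L(x^*)\leq\xi_{A,y}(0)+C\kappa$.

\begin{lemma}\label{lem:select}
The $s_j$ can be chosen deterministically, depending on $N$, so that the following hold.

(a) $\mE r_i^4\leq C$. Every subsequence has a further subsequence along which the empirical law of the pairs $(y_i,r_i)$ converges weakly, in probability, to a deterministic law $\nu$.

(b) Whp $\|w^*\|\geq c$, every $z_i$ is nonzero, and there is a scalar $\lambda$ with
\begin{equation}\label{eq:kkt}
\nabla\tilde L(w^*)+\lambda w^*=0,\qquad
\nabla^2\tilde L(w^*)+\lambda I\succeq0\ \text{ on }(w^*)^\perp,
\end{equation}
\begin{equation}\label{eq:lambda}
\lambda r_\Omega^2=\lambda\|w^*\|^2=\frac1Nr^T(y-r)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $w^{(i)}$ minimize the sum with the $i$-th term deleted. Comparing it with $w^*$ gives $\ell(y_i,r_i)\leq\ell(y_i,\|G_iw^{(i)}\|)$, so $r_i\leq2y_i+\|G_iw^{(i)}\|+2$. Since $w^{(i)}$ is independent of $G_i$, the moment bound follows.

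Let $F(s)=\min\tilde L$. Its gradient with respect to $A$ has norm at most $C(\|A\|+\sqrt N)/N$. The Gaussian Poincar\'e inequality therefore gives ${\rm Var}\,F(s)\leq C/N$. Put $Z_j=2^{-j}N^{-1}\sum_i\Phi_j(y_i,r_i)$ and $\beta=N^{-1/4}$. Using $w^*$ as a test point,
\[
\frac{F(s+\beta e_j)-F(s)}\beta\leq Z_j\leq\frac{F(s)-F(s-\beta e_j)}\beta .
\]
Each quotient is bounded by $C2^{-j}$ and has standard deviation at most $CN^{-1/4}$. Let $\Delta_j(s)\geq0$ be the difference of their means. The two means are translates of each other by $\beta$ in $s_j$, so the average of $\Delta_j$ over $s_j\in[0,\kappa]$ is at most $C2^{-j}\beta/\kappa$. Hence some $s$ has $\sum_j\Delta_j(s)\leq CN^{-1/8}$. For this $s$, $\mE|Z_j-\mE Z_j|\to0$ for every $j$.

Pass to a subsequence on which every $\mE Z_j$ converges. The empirical laws are tight, and their first marginal tends to the law of $\|g\|$. A law on $(0,\infty)\times[0,\infty)$ is determined by its first marginal and its integrals against the $\Phi_j$. This proves (a).

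(b) For a fixed $w$ of norm $\beta$, $L(0,w)-L(0,0)\to\frac\delta2(d\beta^2-2\mu^2\beta)$, which is negative for small $\beta$. With the Lipschitz bound this gives $\|w^*\|\geq c$ when $\Omega$ is a ball. For a sphere it is trivial.

The point $w^*$ minimizes $\tilde L$ on the sphere of radius $\|w^*\|$. Suppose $z_i=0$, and choose $h\perp w^*$ with $G_ih\neq0$. The one-sided derivatives of $\tilde L$ in the directions $h$ and $-h$ add up to $-\frac2N\sum_{l:z_l=0}y_l\|G_lh\|<0$, which is impossible. So $\tilde L$ is $C^2$ near $w^*$, and (\ref{eq:kkt}) is the usual optimality condition. If $\|w^*\|<r_\Omega$, then $\lambda=0$. Taking the inner product of the first equation with $w^*$ gives (\ref{eq:lambda}).
\end{proof}

None of the constants below depends on $\nu$. It therefore suffices to argue along a subsequence as in (a), and we do so from now on. By (\ref{eq:lambda}) and the moment bound, $|\lambda|\leq C$ whp, and $\lambda$ has a deterministic limit.

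\step{2}{Using the second order condition} The weights in the Hessian at $w^*$ depend on $G$ in an unknown way, so we need resolvent identities that hold for all weights at once. We get them from concentration at speed $N^2$, as in \cite{GZ}. Inequality (\ref{eq:r3}) is a version of the spectral edge condition of \cite{SC}.

\begin{lemma}\label{lem:rmt}
Fix $\eta,K'>0$. Consider all symmetric $D={\rm diag}(D_1,\dots,D_m)$ with $d\times d$ blocks, scalars $\lambda'$, and vectors $w\neq0$ such that $\|D\|\leq K'$, $|\lambda'|\leq K'$, and the compression $H$ of $G^TDG/N+\lambda'I$ to $w^\perp$ satisfies $H\succeq\eta I$. Let $R$ be $H^{-1}$, extended by $Rw=0$, and put $\chi=N^{-1}\tr R$ and $Q_i=N^{-1}G_iRG_i^T$. Uniformly over these choices,
\begin{align}
\frac1N\sum_i\|(I+\chi D_i)Q_i-\chi I\|_F&=o(1),\label{eq:r1}\\
\frac1N\sum_i\tr D_iQ_i+\lambda'\chi&=1+o(1),\label{eq:r2}\\
\frac1N\sum_i\|D_iQ_i\|_F^2&\leq1+o(1).\label{eq:r3}
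\end{align}
\end{lemma}

\begin{proof}
In this proof constants may depend on $K'$. Equation (\ref{eq:r2}) is the identity $\tr HH^{-1}=N-2$. For the other two, fix $\beta>0$ and let $\tilde R=(G^TDG/N+\lambda'I-{\rm i}\beta I)^{-1}$. Define $\tilde\chi,\tilde Q_i$ from $\tilde R$, and let $T$ be the left side of (\ref{eq:r1}) for these quantities. We work on the event $\|G\|\leq C\sqrt N$.

First let $(D,\lambda')$ be deterministic. Let $\tilde R^{(i)}$ be the resolvent with block $i$ removed, and put $P_i=G_i\tilde R^{(i)}G_i^T/N$. The resolvent identity gives $(I+P_iD_i)\tilde Q_i=P_i$. The block $G_i$ is independent of $\tilde R^{(i)}$, and $\tilde R^{(i)}-\tilde R$ has rank at most $d$. Hence $\mE\|P_i-\tilde\chi I\|_F^2\leq C_\beta/N$, and $T=o(1)$.

The maps $G\mapsto\tilde R$ and $G\mapsto G\tilde RG^T/N$ are $C_\beta/\sqrt N$-Lipschitz in Frobenius norm on our event. By Cauchy--Schwarz, $T$ is $C_\beta/N$-Lipschitz there. Apply Gaussian concentration to a Lipschitz extension of $T$. On our event, $T$ exceeds any fixed positive level with probability at most $e^{-c'N^2}$, where $c'>0$ does not depend on $N$, $D$, or $\lambda'$. Also, $T$ is $C_\beta$-Lipschitz in $(D,\lambda')$ in operator norm, and this parameter set has nets of any fixed mesh with $e^{O(N)}$ points. A union bound gives $\sup T=o(1)$.

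We have $c_\beta\leq{\rm Im}\,\tilde\chi\leq|\tilde\chi|\leq1/\beta$, and $|1+\tilde\chi p|\geq{\rm Im}\,\tilde\chi/|\tilde\chi|$ for real $p$. So in averages $\tilde Q_i$ may be replaced by $\tilde\chi(I+\tilde\chi D_i)^{-1}$. The identity $\tr\tilde R^{-1}\tilde R=N-1$ becomes
\[
\frac1N\sum_p\frac p{1+\tilde\chi p}+\lambda'-{\rm i}\beta=\frac1{\tilde\chi}+o(1),
\]
where $p$ runs over the eigenvalues of $D$. Its imaginary part gives
\[
\frac1N\sum_p\frac{|\tilde\chi|^2p^2}{|1+\tilde\chi p|^2}
=1-\frac{\beta|\tilde\chi|^2}{{\rm Im}\,\tilde\chi}+o(1)\leq1+o(1).
\]
This is (\ref{eq:r3}) for $\tilde Q_i$.

By the Schur complement formula, $\tilde R-R$ is the sum of a rank one matrix of norm at most $2/\beta$ and a matrix of norm at most $\beta/\eta^2$. Thus
\[
|\tilde\chi-\chi|^2+\frac1N\sum_i\|\tilde Q_i-Q_i\|_F^2\leq C\beta^2/\eta^4+o(1).
\]
Letting $\beta\downarrow0$ finishes the proof.
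\end{proof}

Fix $\eta\in(0,1)$. We apply the lemma with $w=w^*$, $\lambda'=\lambda+2\eta$, and
\[
D_i=\hat z_i\hat z_i^T+p_i(I-\hat z_i\hat z_i^T),\qquad p_i=\max(1-y_i/r_i,\,-K).
\]
The Hessian of $\zeta\mapsto\ell(y_i,\|\zeta\|)$ at $z_i$ is at most $D_i+\kappa I$. By (\ref{eq:kkt}), whp,
\begin{equation}\label{eq:H}
H\succeq\nabla^2\tilde L(w^*)+(\lambda+\eta)I\succeq\eta I\quad\text{on }(w^*)^\perp .
\end{equation}
Since $D\preceq I$, we also have $H\preceq C_0I$, with $C_0$ independent of $K$ and $\eta$. Hence $\chi\geq1/(2C_0)$. We fix $K=4C_0$, and call an index $i$ \emph{regular} if $y_i\leq(1+K)r_i$.

\begin{lemma}\label{lem:edge}
All but $o(N)$ indices are regular, and $\chi$ converges in probability to a constant, again denoted $\chi$. For $(y,r)\sim\nu$ put
\[
\gamma=\frac\chi{1+\chi},\qquad\omega=(1+\chi)r-\chi y,\qquad\tau=\frac y\omega,
\]
and define $\tau_i$ in the same way from $(y_i,r_i)$. Then $\tau$ is positive and bounded $\nu$-almost surely, and
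\begin{equation}\label{eq:AT}
\delta\gamma^2\big(1+k\,\mE_\nu(\tau-1)^2\big)\leq1 .
\end{equation}
Moreover, for all but $o(N)$ indices,
\begin{equation}\label{eq:Qi}
\hat z_i^TQ_i\hat z_i=\gamma+o(1),\qquad\tr D_iQ_i=\gamma+k\gamma(1-\tau_i)+o(1).
\end{equation}
\end{lemma}

\begin{proof}
We have $0\preceq Q_i\preceq(C/\eta)I$. Testing (\ref{eq:r1}) on a unit vector orthogonal to $z_i$ shows that $1+\chi p_i\geq c\eta$ for all but $o(N)$ indices. These indices are regular, because $1-\chi K<0$. It also follows that $Q_i=\chi(I+\chi D_i)^{-1}+o(1)$ for all but $o(N)$ indices.

Let $p=\max(1-y/r,-K)$, and define
\[
\Lambda(u)=\frac1u-\delta\,\mE_\nu\Big[\frac1{1+u}+\frac{kp}{1+up}\Big],\qquad\text{so that}\qquad
u^2\Lambda'(u)=-1+\delta\,\mE_\nu\Big[\frac{u^2}{(1+u)^2}+\frac{ku^2p^2}{(1+up)^2}\Big].
\]
Work along any subsequence on which the preceding convergences hold almost surely. Every limit point $u$ of $\chi$ satisfies $1+up\geq c\eta$ $\nu$-almost surely. By (\ref{eq:r2}) and (\ref{eq:r3}), it also satisfies $\Lambda(u)=\lim\lambda'$ and $\Lambda'(u)\leq0$. The displayed expression for $u^2\Lambda'(u)$ is strictly increasing, so $\Lambda$ is strictly decreasing on $(0,u]$. At most one $u$ has these properties, and so $\chi$ has a deterministic limit.

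Finally, $\nu$-almost surely $p=1-y/r$, $\omega=r(1+\chi p)\geq c\eta y$, and $\chi p/(1+\chi p)=\gamma(1-\tau)$. Thus $\Lambda'(\chi)\leq0$ is (\ref{eq:AT}), and (\ref{eq:Qi}) follows from the formula for $Q_i$.
\end{proof}

\step{3}{Using global minimality} When one measurement $y_i$ increases, the fitted value $r_i$ increases at rate at least about $\gamma$. The minimizer may also jump to a distant point, but every such jump increases $r_i$. (Jumps of this kind appear in the degrees of freedom calculations of \cite{Tib}.) So $\omega$ is essentially nondecreasing in $y$, which leads to the following correlation inequality.

\begin{lemma}\label{lem:mono}
Let $\varphi$ be a polynomial with $\varphi\leq0$ on $(0,y_0)$ and $\varphi\geq0$ on $(y_0,\infty)$, for some $y_0>0$. If $\mE_\nu[y\varphi(y)]=0$, then $\mE_\nu[\varphi(y)\tau]\leq0$.
\end{lemma}

\begin{proof}
Fix $i$, $G$, and all $y_l$ with $l\neq i$. Regard $V=N\min\tilde L$ and $r=r_i$ as functions of the scalar $y=y_i$. For $y<\tilde y$, optimality gives
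\[
\ell(\tilde y,r(\tilde y))-\ell(y,r(\tilde y))\leq V(\tilde y)-V(y)\leq\ell(\tilde y,r(y))-\ell(y,r(y)).
\]
Since $\ell_{yr}\leq-1+\kappa<0$, the function $r$ is nondecreasing. Also $V$ is locally Lipschitz, with $V'(y)=\ell_y(y,r(y))$ almost everywhere. At every point where $r$ is differentiable, therefore,
\[
V(y+s)=V(y)+s\ell_y+\frac{s^2}2\big(\ell_{yy}+\ell_{yr}r'(y)\big)+o(s^2)\qquad(s\to0).
\]
Suppose that Lemma \ref{lem:select}(b) and (\ref{eq:H}) hold at this point. Move $w^*$ along a great circle with velocity $u\perp w^*$. By (\ref{eq:kkt}) and (\ref{eq:H}),
\[
V(y+s)\leq V(y)+s\ell_y+\frac{s^2}2\big(\ell_{yy}+2\ell_{yr}\hat z_i^TG_iu+Nu^THu\big)+o(s^2).
\]
The choice $u=-\ell_{yr}RG_i^T\hat z_i/N$ gives $r'(y)\geq(1-\kappa)\hat z_i^TQ_i\hat z_i$. Since $r'\geq0$ wherever it exists, (\ref{eq:Qi}) implies
\[
\frac1m\sum_i\mE\big(\gamma-r_i'(y_i)\big)_+\to0 .
\]
The density of $y_i$ is bounded below on every compact interval $J\subset(0,\infty)$. Hence
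\begin{equation}\label{eq:defect}
\frac1m\sum_i\mE\int_J\big(\gamma-r_i'(s)\big)_+ds\to0 .
\end{equation}

Put $\omega_i(y)=(1+\chi)(r_i(y)-\gamma y)$. The increment of a nondecreasing function is at least the integral of its derivative. So for $y<\tilde y$,
\[
\omega_i(\tilde y)\geq\omega_i(y)-(1+\chi)\int_y^{\tilde y}(\gamma-r_i')_+ .
\]
For $\beta>0$ let $\psi(\omega)=1/\max(\omega,\beta)$, which is bounded, Lipschitz, and nonincreasing. Considering $y_i>y_0$ and $y_i<y_0$ separately gives
\[
y_i\varphi(y_i)\big[\psi(\omega_i(y_i))-\psi(\omega_i(y_0))\big]
\leq C_{\beta,\eta}\,y_i|\varphi(y_i)|\,\Big|\int_{y_0}^{y_i}(\gamma-r_i')_+\Big| .
\]
Take expectations and average over $i$. The term containing $\omega_i(y_0)$ vanishes, because $\omega_i(y_0)$ is independent of $y_i$. The right side tends to zero by (\ref{eq:defect}) and dominated convergence, as the integral is at most $|y_i-y_0|$. Thus $\mE_\nu[y\varphi(y)\psi(\omega)]\leq0$. Since $\tau$ is bounded, we may let $\beta\downarrow0$.
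\end{proof}

\step{4}{Bounding the curvature toward the signal} We now bring back the first column of $A$. Set
\[
u=-\frac1NRG^TDa,\qquad e=(1,u),\qquad b=Ae=\Big(I-\frac1NGRG^TD\Big)a,\qquad
S=\lambda'+\frac1Na^TDb .
\]
The vector $e$ is the signal direction together with the best linear response of $w$. The number $S$ is the corresponding Schur complement of the regularized Hessian. For an index set $I$, let $b_I$ consist of the blocks $b_i$ with $i\in I$.

\begin{lemma}\label{lem:S}
Whp, $S\geq2\sigma-o(1)$ and $\|e\|\leq C/\sqrt\eta$. Also $v^Tb/N=o(1)$ and $z^TDb/N=o(1)$. For every fixed $T>0$ and all index sets $I$,
\begin{equation}\label{eq:ui}
\|b_I\|\leq T\sqrt{|I|}+\big(C_\eta/T+o(1)\big)\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $(G,y)$, so that only $\theta$ is random. Since $d\geq2$, the product of spheres satisfies a Poincar\'e inequality with constant $1$. So a function of $a$ whose gradient is at most $C_\eta/\sqrt N$ has conditional variance at most $C_\eta\max_iy_i^2/N=o(1)$. This applies to $S$, $v^Tb/N$, $z^TDb/N$, and $\|(|b|-T)_+\|/\sqrt N$. The second and third have conditional mean zero, which proves the claims about them.

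Write $b=Ma$, where $\|M\|\leq C_\eta$. Let $M_{jl}\in\mR^d$ be the part of row $j$ in block $l$. The $j$-th scalar coordinate of $b$ is a sum of independent symmetric terms, so its conditional fourth moment is at most
\[
3\Big(\sum_l\|M_{jl}\|^2y_l^2\Big)^2\leq3\|M\|^2\sum_l\|M_{jl}\|^2y_l^4 .
\]
Summing over $j$ gives $\mE_\theta\sum_i\|b_i\|^4\leq C_\eta N$. Hence $\mE_\theta\|(|b|-T)_+\|\leq C_\eta\sqrt N/T$, and (\ref{eq:ui}) follows.

Next,
\[
\mE_\theta S=\lambda'+\frac1N\sum_i\frac{y_i^2}d\tr(D_i-D_iQ_iD_i).
\]
By (\ref{eq:r1}) and (\ref{eq:good}), $\chi(D_i-D_iQ_iD_i)$ may be replaced by $Q_iD_i$ in this average. Using (\ref{eq:r2}), (\ref{eq:Qi}), and $\mE_\nu y^2=d$, we obtain
\begin{equation}\label{eq:S}
\chi S=1+\frac1N\sum_i\Big(\frac{y_i^2}d-1\Big)\tr D_iQ_i+o(1)
=1-\delta\gamma k\,\mE_\nu\Big[\Big(\frac{y^2}d-1\Big)\tau\Big]+o(1).
\end{equation}
Applying Cauchy--Schwarz directly, as in the optimization of spectral initializers \cite{MM}, would only give positivity for $\delta<d/(2k)\leq1$. We first remove a component whose sign is controlled by Lemma \ref{lem:mono}. Put
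\[
q=\frac d{k\mu},\qquad\varphi(y)=\frac{y^2}d-1-\frac{qy-1}{\delta_*}.
\]
From $\mE y=\mu$, $\mE y^2=d$, and $\mE y^3=(d+1)\mu$ one finds
\[
k\,\mE(qy-1)=1,\qquad 1+k\,\mE(qy-1)^2=\delta_*,\qquad
\mE[y\varphi(y)]=\frac\mu d-\frac{qd-\mu}{\delta_*}=0 .
\]
The polynomial $\varphi$ is a convex quadratic with $\varphi(0)=1/\delta_*-1<0$. It changes sign exactly once on $(0,\infty)$, so Lemma \ref{lem:mono} applies. Together with Cauchy--Schwarz and (\ref{eq:AT}), it gives
\begin{align*}
k\,\mE_\nu\Big[\Big(\frac{y^2}d-1\Big)\tau\Big]
&\leq\frac k{\delta_*}\mE_\nu[(qy-1)\tau]
=\frac1{\delta_*}\Big(1+k\,\mE_\nu[(qy-1)(\tau-1)]\Big)\\
&\leq\frac1{\delta_*}\sqrt{\delta_*}\,\sqrt{1+k\,\mE_\nu(\tau-1)^2}
\ \leq\ \frac1{\gamma\sqrt{\delta\delta_*}} .
\end{align*}
So $\chi S\geq1-\sqrt{\delta/\delta_*}-o(1)$. By (\ref{eq:AT}), $1/\chi=1/\gamma-1\geq\sqrt\delta-1$. Therefore $S\geq2\sigma-o(1)$. Finally,
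\[
\eta\|u\|^2\leq u^THu=\lambda'+\frac1Na^TDa-S\leq C . \qedhere
\]
\end{proof}

\step{5}{Returning to the objective} For $\Delta\in\mR^{dm}$ define remainders $\cR_i$ by
\[
z_i+\Delta_i-y_i\widehat{(z_i+\Delta_i)}=v_i+D_i\Delta_i+\cR_i .
\]
The first order Taylor remainder of $\zeta\mapsto\hat\zeta$ at $z_i$ is at most $C\min(\|\Delta_i\|/r_i,\|\Delta_i\|^2/r_i^2)$. Hence
\begin{equation}\label{eq:rem}
\|\cR_i\|\leq C\|\Delta_i\|\min(1,\|\Delta_i\|/y_i)\ \text{ for regular }i,\qquad
\|\cR_i\|\leq2y_i+C\|\Delta_i\|\ \text{ for all }i .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\Delta=Ah$ with $\|h\|\leq\beta$, and let $I=\{i:\|\Delta_i\|>\sqrt\beta\,y_i\}$. Each $i\in I$ has $y_i\leq\beta^{1/4}$ or $\|\Delta_i\|>\beta^{3/4}$. So $|I|\leq C\sqrt\beta N$ whp, uniformly in $h$. By (\ref{eq:rem}) and (\ref{eq:ui}),
\[
\frac1N\sum_i\|\cR_i\|\|b_i\|\leq C\|h\|\,\frac{\sqrt\beta\|b\|+\|b_I\|}{\sqrt N}+o(1)\leq\eta\|h\|+o(1).
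\]
The first $o(1)$ accounts for the irregular indices. For the last step choose $T$ large and then $\beta$ small, both depending on $\eta$.

Let $\cL(x)=L(x)+\frac\lambda2\|x\|^2$, and consider the vector $A^TDb/N+\lambda'e$. Its first coordinate is $S$. Its remaining part has zero projection on $(w^*)^\perp$, by the definition of $u$, and an $o(1)$ component along $w^*$, by Lemma \ref{lem:S}. Also $e\perp x^*$ and $v^Tb/N=o(1)$. Consequently, for $\|h\|\leq\beta$,
\begin{equation}\label{eq:der}
\big|\partial_e\cL(x^*+h)-Sh_1+2\eta\,h^Te\big|\leq\eta\|h\|+o(1).
\end{equation}
The derivative exists at all but finitely many points of each line parallel to $e$.

Take $x=x^*+h\in\Omega$ with $t=h_1$ and $\|h\|\leq\rho$, where $\rho$ is small compared with $\beta\sqrt\eta$. The point $x'=x-te$ has zero overlap. The segment from $x'$ to $x$ stays within $C\|h\|/\sqrt\eta\leq\beta$ of $x^*$. Integrating (\ref{eq:der}) along it,
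\begin{align*}
\cL(x)-\cL(x')&\geq\frac S2t^2-2\eta t\,h^Te+\eta t^2\|e\|^2-C\sqrt\eta\,|t|\|h\|-o(1)\\
&\geq\sigma t^2-C\sqrt\eta\|h\|^2-o(1).
\end{align*}
Let $x''=x'\|x\|/\|x'\|\in\Omega$. Since $e\perp x^*$, the scaling factor is $1+O_\eta(\|h\|^2)$. For $s>0$, $\cL(sx')$ is a quadratic in $s$ with bounded coefficients. Its derivative at $s=1$ is
\[
\frac1N\big(\|Ax'\|^2-y^T|Ax'|\big)+\lambda\|x'\|^2 .
\]
This expression is Lipschitz in $x'$ on bounded sets, and is $o(1)$ at $x^*$ by (\ref{eq:lambda}). So $|\cL(x'')-\cL(x')|\leq C_\eta\|h\|^3+o(1)$.

The points $x$ and $x''$ have the same norm, so $L(x)-L(x'')=\cL(x)-\cL(x'')$. Also $x''$ has zero overlap, so $L(x'')\geq L(x^*)-o(1)$. After decreasing $\rho$,
\[
L(x)\geq L(x^*)+\sigma t^2-C\sqrt\eta\,\|x-x^*\|^2-o(1)\qquad\text{whenever }\|x-x^*\|\leq\rho .
\]
Neither $C$ nor $x^*$ depends on $\eta$, so we may rename $C\sqrt\eta$ as $\eta$.

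Finally suppose $\|x-x^*\|>\rho$. The point $x$ is within $2|t|$ of a zero overlap point of $\Omega$, so $L(x)\geq L(x^*)-C|t|-o(1)$. This implies (\ref{eq:thm1}) once $Ct_0+\sigma t_0^2\leq\eta\rho^2$.
\end{proof}

\section{Wells}
\label{sec:wells}

To remove the error term $\eta\|x-x^*\|^2$, we move the data slightly toward the fitted amplitudes $r$. This confines $x$ only if $r$ determines $\pm w^*$ stably. Uniform stability is not available when $\delta$ is close to $1$, so we use the fact that $w^*$ is a critical point.

\begin{lemma}\label{lem:stable}
Whp, $L(x^*)\geq c$, and $\||Gw|-r\|\geq c\sqrt N\|w-w^*\|$ for all $w$ with $\|w\|\leq r_\Omega$ and $w^Tw^*\geq0$.
\end{lemma}

\begin{proof}
Here $\beta>0$ is small, and the constants do not depend on it. The $y_i$ have bounded density and are independent of $G$. So for fixed $w$,
\[
\mP\big(\||Gw|-y\|\leq C\beta\sqrt N\big)\leq(C'\beta)^m .
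\]
A $\beta$-net of the ball has at most $(C/\beta)^N$ points, and $\delta>1$. For small $\beta$, a union bound gives $\|v\|^2=2NL(x^*)\geq cN$ whp.

Now take a new $\beta$, and suppose $\||Gw|-r\|<\beta\sqrt N\|w-w^*\|$ for some admissible $w$. Write $w=w^*+sh$ with $\|h\|=1$ and $0<s\leq2r_\Omega$. Then $\|2w^*+sh\|\geq\|w^*\|\geq c$, and
\[
\sum_i\big|\langle G_ih,G_i(2w^*+sh)\rangle\big|=\frac1s\sum_i\big|\|G_iw\|^2-r_i^2\big|\leq C\beta N .
\]
Round $(w^*,h,s)$ to a point $(\tilde w,\tilde h,\tilde s)$ of a deterministic $\beta$-net with at most $(C/\beta)^{2N}$ points. For small $\beta$, the vectors $\tilde h$ and $\tilde u=2\tilde w+\tilde s\tilde h$ have norms at least $c$.

Let $\tilde v_i=G_i\tilde w-y_i\widehat{G_i\tilde w}$. By (\ref{eq:rem}) and Lemma \ref{lem:edge}, $\|\tilde v-v\|\leq(C\beta+o(1))\sqrt N$. By (\ref{eq:kkt}), $G^Tv/N=-\lambda w^*+o(1)$. With $\Pi$ the projection onto $\{\tilde w,\tilde h\}^\perp$, it follows that
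\begin{equation}\label{eq:net}
\sum_i|\langle G_i\tilde h,G_i\tilde u\rangle|\leq C\beta N,\qquad
\|\tilde v\|\geq c\sqrt N,\qquad\|\Pi G^T\tilde v\|\leq C\beta N .
\end{equation}

Fix the net point. The variables $\langle G_i\tilde h,G_i\tilde u\rangle$ are iid. Each is a combination of two independent chi-square variables with $d$ degrees of freedom, with coefficients $\frac12(\tilde h^T\tilde u\pm\|\tilde h\|\|\tilde u\|)$. One coefficient has modulus at least $c$, and $d\geq2$, so the density is bounded. The first event in (\ref{eq:net}) thus has probability at most $(C\beta)^m$.

Given $y$, $G\tilde w$, and $G\tilde h$, the vector $\Pi G^T\tilde v$ is centered Gaussian with covariance $\|\tilde v\|^2\Pi$, of rank at least $N-3$. On the second event, the third has conditional probability at most $(C\beta)^{N-3}$. The union bound is $(C/\beta)^{2N}(C\beta)^{m+N-3}$, which tends to zero for small $\beta$.
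\end{proof}

For $\epsilon>0$ define
\begin{equation}\label{eq:yprime}
y_i'=y_i-\epsilon\,\ell_y(y_i,r_i),\qquad a_i'=y_i'\theta_i,\qquad A'=[a',G].
\end{equation}
The bounds on the $\Phi_j$ give $|y_i'-(1-\epsilon)y_i-\epsilon r_i|\leq\epsilon\kappa\min(1,y_i)$. So for $\epsilon<1/2$ we have $y_i'\geq(1-2\epsilon)y_i>0$ and $|A'\bar x|=y'$. Whp,
\[
\|A'-A\|_F=\|y'-y\|\leq C\epsilon\|y\| .
\]
Thus $(A,y')$ is the original instance with small noise, and $(A',y')$ is a nearby noiseless instance.

\begin{theorem}\label{thm:2}
Let $d\geq2$ and $d<\alpha<\alpha_*$. For every sufficiently small $\epsilon>0$ there is $t_0>0$ such that the following holds whp, for both $B=A$ and $B=A'$. For all $x\in\Omega$ with $|x^T\bar x|\leq t_0$,
\begin{equation}\label{eq:thm2}
L_{B,y'}(x)\geq L_{B,y'}(x^*)+\frac\sigma2(x^T\bar x)^2+c\epsilon\min_\pm\|x\pm x^*\|^2-o(1).
\end{equation}
In particular, $(A,y')$ and $(A',y')$ have wells of width $t_0$ and depth $\sigma t_0^2/4$.
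\end{theorem}

\begin{proof}
The objectives are even, so assume $x^Tx^*\geq0$. Write $h=x-x^*$ and $t=h_1$. Expanding the squares,
\[
L_{A,y'}(x)-L_{A,y'}(x^*)=(1-\epsilon)\big(L(x)-L(x^*)\big)+\frac\epsilon{2N}\big\||Ax|-r\big\|^2+o(1).
\]
By Lemma \ref{lem:stable} and $\|a\|\leq C\sqrt N$, we have $\frac1{2N}\||Ax|-r\|^2\geq4c_1\|h\|^2-Ct^2$ for some constant $c_1>0$. Theorem \ref{thm:1} with $\eta=c_1\epsilon$ gives, for $|t|\leq t_0$,
\begin{equation}\label{eq:wellA}
L_{A,y'}(x)-L_{A,y'}(x^*)\geq(\sigma-C\epsilon)t^2+3c_1\epsilon\|h\|^2-o(1).
\end{equation}
This proves the claim for $B=A$.

For $B=A'$, write $a'-a=\epsilon f$, so that $f_i=-\ell_y(y_i,r_i)\theta_i$ and $\|f\|\leq C\sqrt N$. Let $W(\zeta)_i=\zeta_i-y_i'\hat\zeta_i$. Then
\[
L_{A',y'}(x)-L_{A,y'}(x)=\frac1N\int_0^{\epsilon t}W(Ax+sf)^Tf\,ds .
\]
Regular indices have $y_i'\leq Cr_i$, and the other $o(N)$ indices have $y_i'\leq Cy_i$. Hence
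\[
\|W(\zeta)-W(z)\|\leq C\|\zeta-z\|+o(\sqrt N).
\]
Given $(G,y)$, the variable $W(z)^Tf/N$ is centered, with variance at most $CN^{-2}\sum_i(y_i+r_i)^4=o(1)$. Therefore
\[
|L_{A',y'}(x)-L_{A,y'}(x)|\leq C\epsilon|t|\|h\|+o(1)\leq c_1\epsilon\|h\|^2+C\epsilon t^2+o(1).
\]
The two objectives agree at $x^*$. Combining this with (\ref{eq:wellA}) finishes the proof.
\end{proof}

The map $y\mapsto y'$ cannot compress volume by much. This transfers Theorem \ref{thm:2} to the unperturbed model.

\begin{theorem}\label{thm:3}
Let $d\geq2$ and $d<\alpha<\alpha_*$, and let $y=|A\bar x|$ with $A$ standard normal. For every $\beta>0$ there is $t_0\in(0,\beta)$ such that, for all large $n$,
\[
\mP\big(\xi_{A,y}(t_0)\geq\xi_{A,y}(0)+\sigma t_0^2/4\big)\geq e^{-\beta n}.
\]
In particular, $L_{A,y}$ has a local minimum other than $\pm\bar x$ with probability at least $e^{-o(n)}$.
\end{theorem}

\begin{proof}
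Fix $G$, and let ${\cal T}:(0,\infty)^m\to(0,\infty)^m$ be the map $y\mapsto y'$ in (\ref{eq:yprime}). Put $V(y)=N\min\tilde L$ and $U(y)_i=\ell_y(y_i,r_i(y))$. Use the minimizer for $y$ as a test point for $\tilde y$. Since $\ell_{yy}\leq2$,
\[
V(\tilde y)\leq V(y)+U(y)^T(\tilde y-y)+\|\tilde y-y\|^2 .
\]
Adding the same inequality with the roles exchanged gives $(U(\tilde y)-U(y))^T(\tilde y-y)\leq2\|\tilde y-y\|^2$. Hence
\[
\|{\cal T}\tilde y-{\cal T}y\|\geq(1-2\epsilon)\|\tilde y-y\| .
\]
So ${\cal T}$ is injective with a Lipschitz inverse, and $\int F\geq(1-2\epsilon)^m\int F\circ{\cal T}$ for every Borel $F\geq0$.

The density of $y$ is $\pi(y)\propto\prod_iy_i^ke^{-y_i^2/2}$. On the event (\ref{eq:good}),
\[
\pi({\cal T}y)\geq(1-2\epsilon)^{km}e^{-C\epsilon N}\pi(y).
\]
For fixed $(G,\theta)$, take $F$ to be $\pi$ times the indicator that the noiseless instance built from $(G,\theta,y)$ has the stated well. Average over $(G,\theta)$ and apply Theorem \ref{thm:2} with $B=A'$. The probability of the well is at least
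\[
(1-2\epsilon)^{dm}e^{-C\epsilon N}(1-o(1)).
\]
For small $\epsilon$ this exceeds $e^{-\beta n}$. The width $t_0$ in Theorem \ref{thm:2} may be decreased freely.
\end{proof}

The conclusions about wells also hold without a norm constraint. Since $dm>2N$ for large $n$, whp $\|Ax\|\geq c\sqrt N\|x\|$ for all $x$. For small $\epsilon$ the same holds for $A'$, with $c/2$. The unconstrained profiles on $[-1,1]$ then coincide with those of a large fixed ball.

\section{Numerical values and algorithmic implications}

We first compare $\alpha_*$ with the RDT transition at every rank.

\begin{lemma}\label{lem:compare}
The curve (\ref{eq:rdt}) is strictly decreasing on $[0,1]$ whenever $\alpha>d^3/\mu^4$. For every $d\geq2$,
\[
\frac{d^3}{\mu^4}\leq d+2<\frac{3d^2}{2(d-1)}\leq\alpha_* .
\]
\end{lemma}

\begin{proof}
Let $\pi_j$ be the squared $L^2$ norm of the degree $2j$ Hermite component of $\|g\|$. Then
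\[
\sum_{j\geq1}\pi_j=d-\mu^2,\qquad\sum_{j\geq1}2j\pi_j=1,\qquad\pi_1=\frac{\mu^2}{2d}.
\]
With $s=t^2$ we have $f_q=2\sum_{j\geq1}\pi_j(1-s^j)$. So $f_q\leq1-s$ and $-\partial_sf_q\geq\mu^2/d$, and
\[
\partial_s\big(\sqrt{\delta f_q}-\sqrt{1-s}\big)\leq\frac{1-\sqrt\delta\,\mu^2/d}{2\sqrt{1-s}}.
\]
The differentiated function vanishes at $s=1$, so the first claim follows.

The same identities give $\mu_d^2\geq d-\frac12$. Since $\mu_d\mu_{d+1}=d$, also $\mu_d^2\leq d^2/(d+\frac12)$. Substituting these bounds gives the outer inequalities. The middle one is $d^2-2d+4>0$.
\end{proof}

\begin{center}
\begin{tabular}{l|cccc}
rank $d$ & 2 & 3 & 4 & 5\\\hline
plain RDT curve provably decreasing for $\alpha$ above & 3.25 & 4.17 & 5.13 & 6.10\\
Theorems \ref{thm:1}--\ref{thm:3} hold for $\alpha$ between $d$ and & 6.18 & 6.90 & 8.14 & 9.51
\end{tabular}
\end{center}

For $d=2$, the values $2.5$ and $2.79$ from \cite{Sd} lie well inside the range of the theorems, even after a $20\%$ margin is added. So a decreasing RDT curve does not imply a noise-stable or exponentially reliable guarantee for all descending algorithms. No further lifting can give such a guarantee at any $\alpha\in(d,\alpha_*)$.

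The following calculation, which is not used in any proof, shows where the two analyses differ. Plain RDT suggests taking $\omega$ to be an independent copy of $y$, with $\gamma=(\delta f_q(0))^{-1/2}$. With this choice the right side of (\ref{eq:S}) vanishes at $\alpha=2d^3(d-\mu^2)/\mu^4$. For $d=2$ this is $2.783\ldots$, in agreement with \cite{Sd}. But for $d=2$ this law has $\mE\tau^2=\infty$. It violates (\ref{eq:AT}), which the true minimizer must satisfy.

Finally, we check that Theorem \ref{thm:2} reflects a shortage of measurements. For large $\alpha$, small noise cannot create these minima.

\begin{lemma}
Let $\Omega$ be the unit sphere and $d\geq2$. There are $\alpha_0,\epsilon_0>0$, depending only on $d$, such that the following holds whp for $\alpha>\alpha_0$. For every positive $y'$ with $\|y'-y\|\leq\epsilon_0\|y\|$, the objective $L_{A,y'}$ has no local minimum with $|x^T\bar x|\leq\epsilon_0$.
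\end{lemma}

\begin{proof}
At a local minimum $x=(t,w)$ all $A_ix$ are nonzero, as in Lemma \ref{lem:select}. Let $e=(\bar x-tx)/\sqrt{1-t^2}$. The second derivative along the great circle in direction $e$ is $\frac1N\sum_i\Psi(y_i',A_ix,A_ie)$, where
\[
\Psi(y,\zeta,g)=\|g\|^2-\|\zeta\|^2+y\|\zeta\|-\frac{y\,(\|g\|^2-(\hat\zeta^Tg)^2)}{\|\zeta\|}.
\]
For independent standard normal $g,\zeta$ we have $\mE\|\zeta\|^{-1}=\mu/k$, and so $\mE\Psi(\|g\|,\zeta,g)=-\mu^2/d$. Multiply the last fraction by a smooth cutoff with compact support in $\{\zeta\neq0\}$. This gives $\tilde\Psi\geq\Psi$ with mean at most $-\mu^2/(2d)$.

Apply Bernstein's inequality on a net of $e^{C_dN}$ points, and use $\|A\|\leq2\sqrt{dm}$. For large $\alpha$, whp,
\[
\frac1m\sum_i\tilde\Psi(y_i,G_i\tilde w,a_i)\leq-\frac{\mu^2}{4d}\qquad\text{for all unit }\tilde w .
\]
Take $\tilde w=w/\|w\|$. Replacing $(y,G\tilde w,a)$ by $(y',Ax,Ae)$ changes the average by at most $C_d\epsilon_0$, with $C_d$ independent of $\alpha$. For small $\epsilon_0$ the second derivative is negative, a contradiction.
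\end{proof}

\section{Conclusion}

We proved an explicit lower bound $\alpha_*(d)$ on the dPR phase transition with rank $d$ Gaussian measurements, for guarantees that tolerate small noise or fail with exponentially small probability. For rank two it equals $32/\pi-4$. For large rank it requires at least $3/2$ measurements per unknown, while the RDT prediction tends to one. The proof uses two properties of the best zero overlap fit: its Hessian is positive semidefinite, and each fitted amplitude is monotone in its own measurement.

Two questions remain open. The first is whether typical unperturbed instances have exact spurious local minima throughout $d<\alpha<\alpha_*$. This requires control below the $o(1)$ errors in (\ref{eq:thm1}). The second is the exact location of the transition. Equality in our Cauchy--Schwarz step requires $\omega$ to be constant, so a lower bound on its spread should raise $\alpha_*$ further.

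\end{document}
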